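\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Entropy Bound for Compressive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive binary search locates one non-zero entry at an SNR free of
logarithmic factors. We show that this is one case of a dimension-free bound
that holds for every compact class of signals and depends only on the metric
entropy of its convex hull. A single rule attains it: draw the sensing vector
with covariance proportional to the posterior covariance, and keep one bit of
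the measurement. For every regular entropy profile the bound is the best
possible up to a constant, and a product of compressive binary search problems
is extremal. We also treat signals that lie outside the class.
\end{abstract}

\section{Introduction}
In adaptive sensing, a signal $x$ from a known class $K$ is estimated from
\[
y_i=\ip{a_i}{x}+z_i,\quad i=1,\dots,q,\qquad \sum_{i=1}^q\|a_i\|^2\le m,
\]
where the $z_i$ are i.i.d.\ $\mathcal N(0,1)$ and $a_i$ may depend on the
earlier observations and on private randomness. For
$K=\{\mu e_1,\dots,\mu e_n\}\subset\R^n$, Malloy and Nowak \cite{MN12} showed
that the \emph{compressive binary search} (CBS) of \cite{DA}, with a suitable
allocation of $m\ge2\log_2n$ unit vectors, errs with probability at most
$\delta$ once
\begin{equation}\label{eq:cbs}
\mu^2\ge\frac{16n}{m}\log\Big(\frac1{2\delta}+1\Big).
\end{equation}
Later procedures handle sparse vectors, trees, intervals and submatrices, one
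class at a time \cite{MN14,SH,CT}. For non-adaptive estimation there is a
general theory based on metric entropy \cite{YB}. It cannot explain
(\ref{eq:cbs}), in which the entropy $\log n$ of the class does not appear. We
ask what the general law behind (\ref{eq:cbs}) is.

Let $K$ be a compact subset of $\R^n$ or $\ell_2$ with diameter $D>0$. Let
$R_m(K)$ be the infimum of $\sup_{x\in K}\E\|\hat x-x\|^2$ over all procedures
with energy $m$ and any finite $q$. For $s\ge0$, the entropy number
$\epsilon_s$ is the least radius for which $2^{2^s}$ balls cover the convex
hull $\conv K$. Our main result implies
\begin{equation}\label{eq:intro}
R_m(K)\le\frac{C\,\Gamma}{\sqrt m},\qquad
\Gamma=\Big(\sum_{s\ge0}(2^s\epsilon_s)^{2/3}\Big)^{3/2}.
\end{equation}
Here and below $C,c>0$ are absolute constants, unless stated otherwise, and may
change from line to line. For the CBS class $\Gamma\le C\mu\sqrt n$, which gives
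the scaling in (\ref{eq:cbs}). The sum is then dominated by radii near
$\mu/\sqrt n$, far below the accuracy being sought.
Theorem~\ref{thm:main} refines (\ref{eq:intro}), Theorem~\ref{thm:lower} shows
that the refinement is sharp, and Theorem~\ref{thm:agn} drops the assumption
$x\in K$.

\section{Main Results}
The procedure, \emph{covariance-matched search} (CMS), is given in
Fig.~\ref{fig:cms}, where $\Phi$ is the standard normal distribution function;
its density is $\varphi$. CMS starts from a prior on a finite class, which we
take not to be a point mass. Each direction receives energy in proportion to
its posterior variance, and each measurement is compared with its predicted
median. No allocation across scales is specified, and the entropy numbers are
not used.

\begin{figure}[h]\small
\fbox{\parbox[b]{3.3in}{\underline{\bf Covariance-Matched Search (CMS)}\\[3pt]
input: prior $\pi_0$, energy $m$, number of steps $q$\\
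mean energy per step: $\eta:=m/(2q)$\\[3pt]
for $i=0,\dots,q-1$\\
1) covariance: $\Sigma_i:=\mathrm{Cov}(\pi_i)$,
$A_i:=\eta\Sigma_i/\tr\Sigma_i$\\
2) sensing vector: $a\sim\mathcal N(0,A_i)$; leave the loop if using $a$\\
\hspace*{1.2em}would exceed the energy $m$\\
3) median: $\nu_i(a)$ solves $\E_{\pi_i}\Phi(\ip ax-\nu)=1/2$\\
4) measure: $\xi:=\mathrm{sign}(y-\nu_i(a))$\\
5) update: $\pi_{i+1}(x):=2\pi_i(x)\,\Phi\big(\xi(\ip ax-\nu_i(a))\big)$\\
end\\[3pt]
output: $\hat x$, the mean of the last posterior}}
\caption{Covariance-matched search.}
\label{fig:cms}
\end{figure}

The posterior mean is a martingale confined to $\conv K$. While the error is
large, CMS forces this martingale to move, either quickly or in many directions
at once. The following lemma limits the second kind of motion. Write
$\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, and for integers
$0\le s_0\le s_1$ let
\[
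\Gamma_{s_0,s_1}=\Big(\sum_{s_0\le s<s_1}(2^s\epsilon_s)^{2/3}\Big)^{3/2}.
\]

\begin{lem}\label{lem:mart}
There is an absolute integer $C_1\ge1$ with the following property. Let
$L\subset\R^d$, $d\le2^{s_1}$, be compact and convex with entropy numbers at
most $\epsilon_s$. Let $du_t=\sigma_t\,dB_t$ be a martingale with values in
$L$, driven by a Brownian motion $B$, and put $Q_t=\sigma_t\sigma_t^T$. Then
\[
\E\int\Big(\sum_{j>C_12^{s_0}}\lambda_j(Q_t)^{1/3}\Big)^3dt
\le C\,\Gamma_{s_0,s_1}^2 .
\]
\end{lem}

\begin{proof}
If $s_0=s_1$ the sum is empty. Otherwise fix $s_0\le s<s_1$, let $Z$ be
standard normal in $\R^d$, and define
\begin{gather*}
\tilde\epsilon_s=\sum_{s\le l<s_1}2^{(l-s)/2}\epsilon_l,\qquad
\tau=2^{-s/2}\tilde\epsilon_s,\\
f(u)=\E\dist(u+\tau Z,L)^2-d\tau^2 .
\end{gather*}
We show that $f$ varies little on $L$, yet is curved in all but about $2^s$
directions.

For $u\in L$, expanding the square gives
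\begin{equation}\label{eq:f}
-f(u)=\E\max_{v\in L}\big(2\tau\ip Z{v-u}-\|v-u\|^2\big)\ge0 .
\end{equation}
Let $p_l(v)$ be the center nearest to $v$ in a cover of $L$ by $2^{2^l}$ balls
of radius $\epsilon_l$. The link $p_{l+1}(v)-p_l(v)$ has norm at most
$2\epsilon_l$ and takes at most $2^{3\cdot2^l}$ values. The last link
$v-p_{s_1-1}(v)$ has norm at most $\epsilon_{s_1-1}$, and
$\E\|Z\|\le2^{s_1/2}$. Summing over the links,
\[
\E\sup_{v\in L}\ip Z{v-p_s(v)}\le C2^{s/2}\tilde\epsilon_s .
\]
Also $\|v-u\|^2\ge\frac12\|p_s(v)-u\|^2-\epsilon_s^2$. For a fixed center $p$,
the variable $Y_p=2\tau\ip Z{p-u}-\frac12\|p-u\|^2$ satisfies
$\E e^{Y_p/(4\tau^2)}=1$. Its maximum over the centers of level $s$ therefore
has mean at most $4\tau^22^s$. Substituting in (\ref{eq:f}),
\begin{equation}\label{eq:range}
0\le-f(u)\le C_1\tilde\epsilon_s^2=r_s\tau^2,\qquad r_s:=C_12^s .
\end{equation}

Let $\Pi$ be the nearest-point map onto $L$. It is $1$-Lipschitz and is the
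gradient of a convex function, and $\dist(y,L)^2$ has gradient $2(y-\Pi y)$.
Hence $f$ is smooth, with
\[
\nabla^2f=2(I-J),\qquad J(u)=\E\,\nabla\Pi(u+\tau Z),
\]
and $0\preceq J\preceq I$. For $u\in L$, the maximum in (\ref{eq:f}) is
attained at $v-u=\Delta:=\Pi(u+\tau Z)-u$, and the projection inequality gives
$\|\Delta\|^2\le\tau\ip Z\Delta$. By Gaussian integration by parts,
\[
\tau^2\tr J(u)=\tau\,\E\ip Z\Delta\le-f(u)\le r_s\tau^2 .
\]
Thus $\tr(J(u)Q)\le\sum_{j\le r_s}\lambda_j(Q)$ for all $Q\succeq0$. It\^o's
formula for $f(u_t)$ and (\ref{eq:range}) now give
\[
\E\!\int\!\sum_{j>r_s}\!\lambda_j(Q_t)\,dt
\le\E\!\int\!\tr\big((I-J(u_t))Q_t\big)dt\le C_1\tilde\epsilon_s^2 .
\]

The ranges $r_s<j\le2r_s$, $s_0\le s<s_1$, cover all indices $r_{s_0}<j\le d$.
On each, H\"older's inequality bounds the sum of $\lambda_j^{1/3}$ by
$r_s^{2/3}(\sum_{j>r_s}\lambda_j)^{1/3}$. By Minkowski's inequality in $L^3$,
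the cube root of the quantity in the lemma is at most
\[
C\sum_s(2^s\tilde\epsilon_s)^{2/3}
\le C\!\!\sum_{s_0\le s\le l<s_1}\!\!2^{-(l-s)/3}(2^l\epsilon_l)^{2/3},
\]
which is at most $C\,\Gamma_{s_0,s_1}^{2/3}$.
\end{proof}

The full bound treats coarse, intermediate and fine scales differently. Define
\begin{equation}\label{eq:psi}
\Psi_m=\inf_{0\le s_0\le s_1}\Big\{\frac{4^{s_0}-1}{m}
+\frac{\Gamma_{s_0,s_1}}{\sqrt m}+\sum_{s\ge s_1}2^s\epsilon_s^2\Big\}.
\end{equation}
Taking $s_0=0$ and $s_1\to\infty$ shows that $\Psi_m\le\Gamma/\sqrt m$.

\begin{thm}\label{thm:main}
Let $K$ be finite and let $x$ be drawn from any prior $\pi_0$ on $K$. Then CMS
satisfies
\begin{equation}\label{eq:main}
\E\|\hat x-x\|^2\le C\Big(\Psi_m+\frac{D^2\log|K|}{q}\Big).
\end{equation}
With a suitable random choice of $\pi_0$, it satisfies (\ref{eq:main}) for each
fixed $x\in K$. For every compact $K$,
\[
R_m(K)\le C\,\Psi_m .
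\]
\end{thm}

\begin{proof}
A finite class lies in a finite-dimensional space, so take $K\subset\R^n$.
Without the exit in step 2, the total energy has mean $m/2$ and variance at
most $2q\eta^2$. It exceeds $m$ with probability at most $2/q$, so the exit
adds at most $2D^2/q$ to the error, and we ignore it. Put $T_i=\tr\Sigma_i$.
The mean squared error after $i$ steps is $V_i=\E T_i$, which is
non-increasing. Fix $s_0\le s_1$.

\emph{The fine scales.} Let $k=2^s\le n$. Draw $x_1,\dots,x_k$ independently
from $\pi_0$, subtract the prior mean, and project onto the top $k$
eigenvectors of $\Sigma_0$. The determinant of these $k$ vectors has second
moment $k!\,\lambda_1(\Sigma_0)\cdots\lambda_k(\Sigma_0)$. The simplex they
span with the origin has volume $|\det|/k!$ and lies in a translate of a
projection of $\conv K$. Its volume is therefore at most
$2^k(2\pi e/k)^{k/2}\epsilon_s^k$. It follows that
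$\lambda_k(\Sigma_0)\le8\pi e\,\epsilon_s^2$. Let $P$ project onto the top
$\min\{n,2^{s_1}\}$ eigenvectors of $\Sigma_0$. Since
$\E\Sigma_i\preceq\Sigma_0$,
\begin{equation}\label{eq:tail}
\E\tr\big((I-P)\Sigma_i\big)\le\beta:=8\pi e\sum_{s\ge s_1}2^s\epsilon_s^2 .
\end{equation}

\emph{One step.} Given the past and $a$, the bit $\xi$ is fair. Hence
$b_i=\xi a$ has law $\mathcal N(0,A_i)$ given the past. Since $\nu_i$ is odd,
the update depends only on $b_i$. Writing $\zeta=\ip bx-\nu_i(b)$, the new
posterior mean is $F_i(b_i)$, where
\[
F_i(b)=2\,\E_{\pi_i}[x\,\Phi(\zeta)] .
\]
Differentiating the equation in step 3 gives
$\nabla\nu_i(b)=\tilde x:=\E_{\pi_i}[x\varphi(\zeta)]/\E_{\pi_i}\varphi(\zeta)$,
so
\[
\nabla F_i(b)=2\,\E_{\pi_i}\big[\varphi(\zeta)(x-\tilde x)(x-\tilde x)^T\big].
\]
Replacing $\tilde x$ by the mean of $\pi_i$ can only increase this matrix, and
$2\varphi\le1$. Therefore $0\preceq\nabla F_i\preceq\Sigma_i$. For a lower
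bound, keep only the points with $|\zeta|\le1$ and use $\|x-\tilde x\|\le D$.
With $p_i=\E\,\pi_i(|\zeta|>1)$, evaluated at $b=b_i$, (\ref{eq:tail}) gives
\begin{equation}\label{eq:low}
\E\tr\big(P\nabla F_i(b_i)\big)\ge2\varphi(1)\,(V_i-\beta-D^2p_i).
\end{equation}
The expected drop in posterior entropy at step $i$ is the information that
$\xi$ carries about $x$. By Pinsker's inequality it is at least
$2\,\E(\Phi(\zeta)-\frac12)^2\ge p_i/5$. Hence
\begin{equation}\label{eq:p}
\textstyle\sum_i p_i\le5\log|K| .
\end{equation}

\emph{Interpolation.} The posteriors form a Markov chain, which we may realize
by setting $b_i=A_i^{1/2}(B_{i+1}-B_i)$ for a Brownian motion $B$ with
filtration $\mathcal F_t$. For $i\le t\le i+1$ let
\[
u_t=P\,\E[F_i(b_i)\,|\,\mathcal F_t],\qquad
S_t=\E[\nabla F_i(b_i)\,|\,\mathcal F_t].
\]
Then $u_t$ is a continuous martingale in $L=P\conv K$ that equals the projected
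posterior mean at integer times. By It\^o's formula
$du_t=PS_tA_i^{1/2}dB_t$. Since $0\preceq S_t\preceq\Sigma_i$,
\[
Q_t=\frac{\eta}{T_i}PS_t\Sigma_iS_tP\succeq\frac{\eta}{T_i}PS_t^3P .
\]
Jensen's inequality gives $v^TS_t^3v\ge(v^TS_tv)^3$ for unit vectors $v$.
Applying this to an eigenbasis of $Q_t$ in the range of $P$,
\begin{equation}\label{eq:up}
\tr(PS_t)\le(T_i/\eta)^{1/3}\tr Q_t^{1/3}.
\end{equation}
Let $r=C_12^{s_0}$ and $\Lambda_t=\sum_{j>r}\lambda_j(Q_t)^{1/3}$. Then
\begin{equation}\label{eq:split}
(\tr Q_t^{1/3})^3\le4r^2\tr Q_t+4\Lambda_t^3 .
\end{equation}
By orthogonality of martingale increments,
$\E\int_i^{i+1}\tr Q_t\,dt\le V_i-V_{i+1}$. By Lemma~\ref{lem:mart}, the
numbers $\gamma_i=\E\int_i^{i+1}\Lambda_t^3\,dt$ sum to at most
$C\,\Gamma_{s_0,s_1}^2$. The left side of (\ref{eq:low}) equals $\E\tr(PS_t)$
for every $t\in[i,i+1]$. So (\ref{eq:up}), (\ref{eq:split}) and H\"older's
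inequality give
\[
V_i\le\beta+D^2p_i
+C\Big(\frac{V_i}{\eta}\big(r^2(V_i-V_{i+1})+\gamma_i\big)\Big)^{1/3}.
\]

\emph{Summing over the steps.} For each $i$, at least one of
\begin{gather*}
V_i\le2\beta+2D^2p_i,\qquad \eta V_i^2\le C\gamma_i,\\
\eta V_i^2\le Cr^2(V_i-V_{i+1})
\end{gather*}
holds, so one of them holds for at least $q/3$ indices. If it is the first,
(\ref{eq:p}) gives $V_q\le2\beta+30D^2\log|K|/q$. If it is the second,
$V_q^2\le C\,\Gamma_{s_0,s_1}^2/m$. If it is the third, then
$1/V_{i+1}-1/V_i\ge\eta/(Cr^2)$ at those indices, and $V_q\le C4^{s_0}/m$. For
$s_0\ge1$ this is at most a constant times the first term of (\ref{eq:psi}).
For $s_0=0$, note that $D\le4\epsilon_0$, because $\conv K$ contains a segment
of length $D$. Then
$V_q\le\min\{C/m,D^2\}\le C\min\{\epsilon_0/\sqrt m,\epsilon_0^2\}$, which is
covered by the second or third term. This proves (\ref{eq:main}).

\emph{The worst case.} Randomizing over $\pi_0$ produces a convex set of risk
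vectors in $\R^{|K|}$. Every prior gives one of these vectors an average
bounded as in (\ref{eq:main}). By the minimax theorem, one of them has all its
coordinates below twice that bound. For compact $K$, apply this to a finite
$\delta$-net in $K$, whose entropy numbers are no larger, and take $q$ large.
The laws of the data under $x$ and $x'$ have Kullback--Leibler divergence at
most $m\|x-x'\|^2/2$, and the loss is bounded and Lipschitz on $\conv K$. So
the maximal risks on $K$ and on the net differ by $o(1)$ as $\delta\to0$,
uniformly in $q$.
\end{proof}

We turn to lower bounds. Call a positive sequence \emph{regular} if all ratios
$\epsilon_{s+1}/\epsilon_s$ lie in some interval $[\rho_0,\rho_1]$ with
$0<\rho_0\le\rho_1<2^{-1/2}$. We use Sch\"utt's theorem \cite{Sch}: for real
$k>0$, the unit $\ell_1$ ball $B_1^d$ is covered by at most $2^k$ Euclidean
balls of radius
\begin{equation}\label{eq:schutt}
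C\sqrt{\frac{\log(2d/k)}{k}}\ \ (k\le d),\qquad
\frac{C\,2^{-k/d}}{\sqrt d}\ \ (k\ge d).
\end{equation}

\begin{thm}\label{thm:lower}
(a) For every regular sequence $(\epsilon_s)$ there is a compact convex
$K\subset\ell_2$ with entropy numbers at most $\epsilon_s$ such that
\[
R_m(K)\ge c\,\Psi_m\qquad\text{for all }m>0.
\]
Here $\Psi_m$ is computed from the given sequence, and $c$ depends only on
$\rho_0,\rho_1$.

(b) Every compact convex $K$ satisfies $R_m(K)\ge\epsilon_{s+1}^2/32$ whenever
$s\ge2$ and $2^s\ge6\epsilon_s\sqrt m$.
\end{thm}

\begin{proof}
(a) Constants in this part may depend on $\rho_0,\rho_1$. Split the coordinates
into blocks of sizes $2^l$, $l\ge0$, and let
\[
K=c_0\prod_{l\ge0}2^{l/2}\epsilon_l\,B_1^{2^l}.
\]
This set is compact because $\sum_l2^l\epsilon_l^2<\infty$. Given $s$, apply
(\ref{eq:schutt}) to block $l$ with $k_l=2^s/(3(1+j)^2)$, where $j=|l-s|$. Then
$\sum_lk_l\le2^s$. The radius for block $l$ is at most $Cc_0\epsilon_s$ times
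\[
(1+j)^{3/2}(\sqrt2\rho_1)^j\quad\text{or}\quad
\rho_0^{-j}\,2^{-2^j/(3(1+j)^2)},
\]
according as $l\ge s$ or $l<s$. Both sequences are square summable, so for
small $c_0$ the entropy numbers of $K$ are at most $\epsilon_s$.

Take any procedure with energy $m$ and maximal risk at most $R$, where $R>0$,
and put $\theta=R/m$. We place independent CBS problems in the blocks. Divide
block $l$, of size $d=2^l$, into $k$ cells of $p=d/k$ coordinates, with $k$ a
power of two. Independently, each cell is zero with probability $1/2$, and
otherwise has a single entry $\mu$ at a uniform position. The signal lies in
$K$ if $k\mu\le c_0\sqrt d\,\epsilon_l$ in every block.

Fix a cell, and let $w$ be the expected energy spent on its coordinates. Let
$\mathbb P_0$ and $\mathbb P_j$ be the joint laws of the data and the other
cells when this cell is $0$ or $\mu e_j$. The expected energy on the cell under
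$\mathbb P_0$ is at most $2w$. So
$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{\mu^2}2\E_0\sum_ia_{ij}^2$ has
average at most $\mu^2w/p$ over $j$. By the two-point bound and Pinsker's
inequality, the mean squared error on the cell is at least
$\frac{\mu^2}4\big(1-\mu\sqrt{w/(2p)}\big)$. Either $w\ge p/(2\mu^2)$ or this
error is at least $\mu^2/8$. In both cases
\[
\text{error}+\theta w\ge\tfrac18\min\{\mu^2,\ \theta p/\mu^2\}.
\]
Choose $\mu=\min\{c_0\sqrt d\,\epsilon_l/k,\ (\theta p)^{1/4}\}$. The sum over
the cells of the block is then at least
$c\min\{d\epsilon_l^2/k,\sqrt{\theta dk}\}$. For the best $k\in[1,d]$ this is
at least $c\,\omega_l$, where
\[
\omega_l=\min\big\{2^l\sqrt\theta,\ (2^l\epsilon_l)^{2/3}\theta^{1/3},\
2^l\epsilon_l^2\big\}.
\]
Summing over the blocks, $c\sum_l\omega_l\le R+\theta m=2R$.

Let $s_0$ be the first $l$ with $\sqrt\theta>2^{-l}\epsilon_l^2$, and $s_1$ the
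first with $\sqrt\theta>2^{l/2}\epsilon_l^2$. Both thresholds decrease to zero,
and $s_0\le s_1$. The minimum defining $\omega_l$ is its first term for
$l<s_0$, its second for $s_0\le l<s_1$, and its third for $l\ge s_1$. Therefore
each of
\[
(2^{s_0}-1)\sqrt{R/m},\quad \Gamma_{s_0,s_1}^{2/3}(R/m)^{1/3},\quad
\sum_{l\ge s_1}2^l\epsilon_l^2
\]
is at most $CR$. Rearranging, each term of (\ref{eq:psi}) is at most $CR$.

(b) A maximal $\epsilon_{s+1}/2$-separated subset of $K$ has more than
$2^{2^{s+1}}$ points. Some $2^{2^s}$ of them lie in one ball of radius
$\epsilon_s$; call its center $v_0$ and let $x$ be one of these points. Put
$\kappa=\epsilon_s/\sqrt m$. A measurement along $a$ can be reproduced from $N$
measurements along $a/\sqrt N$, so we may assume $\kappa\|a_i\|^2\le1$. Define
\[
v_i=v_{i-1}+\kappa a_i\big(y_i-\ip{a_i}{v_{i-1}}\big)
\]
and $g_i=\ip{a_i}{x-v_{i-1}}$. Expanding the square,
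\[
\E\|x-v_i\|^2\le\E\|x-v_{i-1}\|^2-\kappa\,\E g_i^2+\kappa^2\E\|a_i\|^2 .
\]
Hence $\sum_i\E g_i^2\le\epsilon_s^2/\kappa+\kappa m=2\epsilon_s\sqrt m$. Let
$\mathbb Q$ be the law of the data when each $y_i$ is drawn from
$\mathcal N(\ip{a_i}{v_{i-1}},1)$. It does not depend on $x$, and
\[
\mathrm{KL}(\mathbb P_x\|\mathbb Q)=\tfrac12\textstyle\sum_i\E g_i^2
\le\epsilon_s\sqrt m\le2^s/6 .
\]
By Fano's inequality, any decoder of a uniformly chosen point errs with
probability at least $1-1/(6\log2)-2^{-s}\ge1/2$. Nearest-point decoding errs
only if $\|\hat x-x\|\ge\epsilon_{s+1}/4$, and the claim follows.
\end{proof}

Finally, the signal need not belong to $K$. We may regard $K$ as a set of
templates and search for the one that best matches an arbitrary $x$.

\begin{thm}\label{thm:agn}
Let $K,X\subset\R^n$ be compact, let $h:K\to\R$ be continuous, and put
$G_x(u)=\ip ux+h(u)$. There is a procedure with energy $m$ that returns
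$\hat u\in K$ with
\[
\max_{u\in K}G_x(u)-\E\,G_x(\hat u)\le\frac{C\,\Gamma}{\sqrt m}
\qquad\text{for all }x\in X,
\]
where $\Gamma$ is computed from $K$ alone. In particular, $h(u)=-\|u\|^2/2$
gives
\[
\E\|\hat u-x\|^2\le\dist(x,K)^2+C\,\Gamma/\sqrt m .
\]
\end{thm}

\begin{proof}
As in the last paragraph of the proof of Theorem~\ref{thm:main}, it suffices to
bound the average loss under a finitely supported prior on $X$. Let $u(x)$
maximize $G_x$, and let $M_i$ be the cross-covariance of $u(x)$ and $x$ under
$\pi_i$. Put $|M_i|=(M_i^TM_i)^{1/2}$. Run CMS with
$A_i=\eta|M_i|/\tr|M_i|$, or $A_i=\eta I/n$ if $M_i=0$. Then choose $i$
uniformly from $\{0,\dots,q-1\}$, draw $x'$ from $\pi_i$, and return $u(x')$.
If the loop exits early, return any point of $K$; this costs $o(1)$ as
$q\to\infty$, and we again ignore it. Given the first $i$ steps, $x$ and $x'$
are independent with law $\pi_i$. The terms in $h$ cancel, and the expected
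loss is $\tr M_i\le\tr|M_i|$.

Interpolate the posterior mean of $u(x)$ as before, with $P=I$ and
$F_i(b)=2\,\E_{\pi_i}[u(x)\Phi(\zeta)]$. This gives a martingale in $\conv K$
with $Q_t=S_tA_iS_t^T$. We have
$\E\int\tr Q_t\,dt\le D^2\le16\,\Gamma^2$. So (\ref{eq:split}) and
Lemma~\ref{lem:mart}, with $s_0=0$ and $2^{s_1}\ge n$, give
\[
\E\int_0^q(\tr Q_t^{1/3})^3\,dt\le C\,\Gamma^2 .
\]
The derivative
$\nabla F_i(b)=2\,\E_{\pi_i}[\varphi(\zeta)u(x)(x-\tilde x)^T]$ is bounded.
Since $|\zeta|\le\|b\|\operatorname{diam}X$, it tends to $\sqrt{2/\pi}\,M_i$ as
$b\to0$, uniformly over posteriors. As $\E\|b_i\|^2=\eta$, we get
$\E\|S_t-\sqrt{2/\pi}\,M_i\|\to0$ as $q\to\infty$, uniformly in $i$ and $t$.

The function $(S,A)\mapsto(\tr(SAS^T)^{1/3})^3$ is uniformly continuous on
bounded sets with $A\succeq0$. By the singular value decomposition it equals
$\frac2\pi(\tr|M_i|)^2$ at $(\sqrt{2/\pi}\,M_i,\,A_i/\eta)$. Hence
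\[
\frac1q\sum_{i<q}\E(\tr|M_i|)^2\le\frac{C\,\Gamma^2}{m}+o(1).
\]
Take $q$ large and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
For the CBS class, $\conv K\subset\mu B_1^n$ and (\ref{eq:schutt}) gives
$\Gamma\le C\mu\sqrt n$. Rounding $\hat x$ to the nearest point of $K$ thus
errs with probability at most
\[
C\big(\sqrt{n/m}/\mu+(\log n)/q\big).
\]
For fixed $\delta$ this recovers, up to constants, both (\ref{eq:cbs}) and the
$O(\log n)$ measurement count of \cite{MN12}, with a total energy constraint in
place of unit norms. Adaptivity is needed for (\ref{eq:intro}). Under the
uniform prior a non-adaptive design collects at most $\mu^2m/(2n)$ nats, so at
$\mu^2=c\,(n/m)\log n$ its risk is of order $\mu^2$. This exceeds
$\Gamma/\sqrt m$ by a factor of order $\sqrt{\log n}$.
\end{remark}

\begin{remark}
Consider the convex classes with $\epsilon_s\le2^{-\alpha s}$, that is, with
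metric entropy $O(\epsilon^{-1/\alpha})$ at radius $\epsilon$. By
Theorems~\ref{thm:main} and~\ref{thm:lower}(a), the largest $R_m(K)$ among them
has exact order, as $m\to\infty$,
\[
\begin{cases}
m^{-\alpha/(\alpha+1)}, & \alpha>1,\\
m^{-1/2}(\log m)^{3/2}, & \alpha=1,\\
m^{-(2\alpha-1)/(2\alpha)}, & 1/2<\alpha<1.
\end{cases}
\]
For $\alpha>1$, Theorem~\ref{thm:lower}(b) shows that \emph{every} convex class
with $\epsilon_s\asymp2^{-\alpha s}$ has this rate. For example, uniformly
bounded convex functions on $[0,1]$ have $\alpha=2$ in $L_2$ \cite{GS}, so
their rate is $m^{-2/3}$. For $1/2<\alpha\le1$, entropy does not determine the
risk of an individual class: on an ellipsoid with semi-axes $j^{-\alpha}$,
measuring the leading coordinates already gives $O(m^{-\alpha/(\alpha+1)})$. In
that range our claim of sharpness concerns the worst class with the given
entropy.
\end{remark}

\begin{remark}
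Sensing guided by the posterior was proposed in \cite{JXC,CHNR}. For one
non-zero entry, CMS is close to the rule of \cite{CHNR}, which spreads energy
according to the posterior probabilities and was studied numerically in
\cite{ACD}. We know of no earlier risk bound of this kind for an arbitrary
class. The posterior process is related to stochastic localization \cite{Eld}.
Charging the loss to the growth of a convex potential, and the posterior
sampling identity in Theorem~\ref{thm:agn}, come from bandit theory
\cite{RVR,LS}; \cite{LS} removes a logarithm this way for the simplex.
Lemma~\ref{lem:mart} supplies such potentials for every convex set. Its
ingredients are chaining \cite{Dud} and the degrees of freedom and error of
convex least squares \cite{MW,Cha}. The bound for one cell in
Theorem~\ref{thm:lower}(a) follows \cite{DA,ACD}, and part (b) uses the
gradient descent analysis of \cite{CLW}. For $K=\{e_1,\dots,e_n\}$,
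Theorem~\ref{thm:agn} gives the rate of median elimination \cite{EMM}. For
general sets of arms, bounds based on Gaussian width are given in
\cite{KJKJ,MXJ}, and \cite{MXJ} shows that they govern non-adaptive designs.
The Gaussian width of $\{e_1,\dots,e_n\}$ carries the factor $\sqrt{\log n}$
that $\Gamma$ avoids.
\end{remark}

\begin{remark}
Malloy and Nowak observed that optimal algorithms for noisy binary search, such
as Horstein's \cite{Hor}, do not by themselves solve the CBS problem, where
reliability improves as queries narrow. CMS retains Horstein's comparison with
the posterior median. Matching the sensing covariance to the posterior is what
accounts for the changing reliability, and it replaces the explicit allocation
of \cite{MN12} for all classes at once. Each step handles the full posterior on
$K$, so we make no claim of computational efficiency for exponentially large
classes.
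\end{remark}

\end{document}
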